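\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{deff}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bc}{\bm{c}}
\newcommand{\by}{\bm{y}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bff}{\bm{f}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fN}{\mathfrak{N}}

\begin{document}

\title{One Fixed Tikhonov Network Is Near Bayes Optimal for Every Sensing Matrix under a Finite-Variance Self-Decomposable Compound Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

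\begin{abstract}
Unrolled networks for linear inverse problems are usually trained for one sensing matrix, and proofs that they approach the Bayes error take that matrix to be random. We show that neither restriction is needed for a large family of compound Gaussian (CG) priors. Let the signal consist of independent, identically distributed CG groups of fixed size and finite variance whose squared scale variable is self-decomposable, and let the noise be white Gaussian of known level. This covers log-normal and Gamma scales and Student's $t$ priors of finite variance. For each such prior and each $\epsilon>0$, a single finite network of Tikhonov layers, local nonlinearities and random probes attains the Bayes mean-squared error to within $\epsilon$ per coefficient, for every dimension, every sensing matrix and every noise level. Near-optimal estimation therefore costs a constant number of ridge regressions, and one sufficiently long training signal is enough to fit the weights. The proof gives no explicit value for this constant. Without self-decomposability the Bayes error can be out of reach. For independent, identically distributed scales with all moments finite, however, a fixed network still matches every polynomial estimator of a given degree to within $\epsilon$.
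\end{abstract}

\begin{IEEEkeywords}
Inverse problems, compound Gaussian prior, Bayes estimation, deep neural networks, Tikhonov regularization
\end{IEEEkeywords}

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$\bv=(v_1,\ldots,v_N)$ & Vector in $\R^n$, $n=bN$, split into groups $v_j\in\R^b$.\\
$E_j$ & The $n\times b$ matrix that inserts a vector as group $j$.\\
$\odot$, $\otimes$ & Hadamard product and Kronecker (tensor) product.\\
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean or operator norm, and Frobenius norm.\\
$\mmse(Y\mid Z)$ & $=\E\norm{Y-\E[Y\mid Z]}^2$.\\
$h(\cdot)$, $I(\cdot\,;\cdot)$ & Differential entropy and mutual information, in nats.
\end{tabular}

\section{Introduction}

\IEEEPARstart{T}{omography}, deblurring and compressive sensing all ask for a signal to be recovered from incomplete and noisy linear measurements. Once a prior is chosen, the best estimate in mean square is the posterior mean. For a Gaussian prior this is a single Tikhonov solution, whatever the sensing matrix. Image coefficients are far from Gaussian, and are described much better by compound Gaussian (CG) priors \cite{WSW,Portilla}. The posterior is then typically not log-concave, and its mean is a high-dimensional integral.

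Lyons, Raj and Cheney \cite{CGNet,DRCG} replace this integral by a short network that alternates Tikhonov solves with learned nonlinear steps. Their DR-CG-Net outperforms competing networks when trained on as few as twenty images, and they ask for a theory that explains this. Generalization bounds \cite{GenBounds} compare the test error of such a network with its training error. They leave open a more basic question: can a network with a bounded number of Tikhonov layers, and few enough weights to be learned from little data, come close to the Bayes error at all?

Published answers rely on randomness of the sensing matrix. For Gaussian matrices the Bayes error is known \cite{RP,BKMMZ}, and approximate message passing (AMP) \cite{DMM,BM} attains it outside a so-called hard phase. Unrolled networks provably learn to match AMP in that setting \cite{KSCE}. Vector AMP \cite{VAMP}, like expectation consistent inference \cite{OW}, alternates Tikhonov solves with scalar denoising, and its analysis assumes rotational invariance. For spiked random matrices, AMP is also known to match the best low-degree polynomial estimator \cite{MW,FJSW}. Provable samplers for non-log-concave priors impose conditions on the matrix or on the signal-to-noise ratio \cite{MWu,BH}, and for general priors posterior sampling is intractable under cryptographic assumptions \cite{Gupta}. These results say little about a coherent, ill-conditioned matrix such as a sparse-angle Radon transform.

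\subsection{Contributions}
This paper removes all assumptions on the matrix. In their place we use a classical property of the prior, self-decomposability, which holds for both the log-normal and the Gamma scale variables proposed in \cite{DRCG}. The noise is white Gaussian of known level throughout. In particular we:
\begin{enumerate}
\item Prove that, for a finite-variance self-decomposable CG prior with independent, identically distributed (i.i.d.) groups, one finite network is within $\epsilon$ per coefficient of the Bayes error for all dimensions, matrices and noise levels at once (Theorem~\ref{thm:main}). The same holds for the posterior expectation of any square-integrable function of a group.
\item Deduce that near-optimal estimation under these priors costs a bounded number of Tikhonov solves, and that a single training signal of sufficient length is enough (Corollaries~\ref{cor:cost} and~\ref{cor:train}).
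\item Show that self-decomposability cannot be dropped (Proposition~\ref{prop:fail}), but that for any i.i.d.\ CG prior with all moments finite, one network matches all polynomial estimators of a given degree to within $\epsilon$, again for every matrix (Theorem~\ref{thm:poly}).
\end{enumerate}
Our networks use the Tikhonov block of DR-CG-Net, but they are not that exact architecture. Their size depends only on the prior and the accuracy sought, and we do not bound it explicitly.

\section{Background}

The measurement model is
\begin{equation}\label{eq:model}
\by=A\bc+\sigma\bm{\nu},
\end{equation}
where $A\in\R^{m\times n}$ and $\sigma\geq0$ are known and $\bm\nu\sim\mathcal N(\bm0,I)$ is independent of $\bc$. We call the pair $(A,\sigma)$, of any dimensions, an \emph{instance}. As usual, $A=\Psi\Phi$ may combine a measurement matrix $\Psi$ with a dictionary $\Phi$, the image being $\Phi\bc$.

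\subsection{Compound Gaussian Prior}
Fix a group size $b\geq1$. The groups $c_1,\ldots,c_N$ of $\bc$ are independent copies of
\begin{equation}\label{eq:CG}
X=z\odot u,
\end{equation}
where the scale variable $z\in[0,\infty)^b$ is independent of $u\sim\mathcal N(0,I_b)$. The entries of $z$ may be dependent. We use the following assumptions.
\begin{itemize}
\item[$(\cA1)$] $0<\E z_k^2<\infty$ for $k=1,\ldots,b$.
\item[$(\cA2)$] $z\odot z$ is \emph{self-decomposable} \cite{Sato}: for every $\lambda\in(0,1)$ there is a random $V_\lambda\in[0,\infty)^b$, independent of $z$, such that $\lambda^2z\odot z+V_\lambda$ has the law of $z\odot z$.
\end{itemize}
Since Gaussian variances add, $(\cA2)$ gives the equality in law
\begin{equation}\label{eq:SD}
X\overset{d}{=}\lambda X+R_\lambda,\qquad R_\lambda=\sqrt{V_\lambda}\odot u',
\end{equation}
with $u'$ a further independent standard Gaussian. In words, a shrunken signal can be restored to its original law by adding independent noise.

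\subsection{Examples}
Generalized Gamma convolutions are self-decomposable. They include the log-normal laws and the powers $Y^q$, $|q|\geq1$, of a Gamma variable $Y$ \cite{Bondesson}. Hence $(\cA1)$ and $(\cA2)$ hold for $b=1$ when $z$ is log-normal, when $z$ is Gamma, when $z^2$ is Gamma (the Laplace and symmetrized Gamma priors), and when $z^2$ is inverse Gamma with finite mean (Student's $t$ with more than two degrees of freedom). They also hold when one such scale is shared by a whole group, as in the neighborhood model of \cite{Portilla}. The wider class of infinitely divisible priors is studied in \cite{UT,Hosseini}.

Because $\Phi$ is arbitrary, overlapping neighborhoods are covered as well. Consider a CG image with white Gaussian variable whose squared scale field is a circular moving average $\sum_{k=1}^b a_kY_{i-k}$, with $a_k\geq0$ and i.i.d.\ self-decomposable $Y_j>0$ of finite mean. It has the law of $\Phi\bc$, where $c_j=\sqrt{Y_j}\,u_j$ and $(\Phi\bc)_i=\sum_k\sqrt{a_k}\,(c_{i-k})_k$. Here $\norm{\Phi}^2=\sum_ka_k$, so bounds on the excess error for $\bc$ transfer to the image.

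\section{Tikhonov Networks}

\subsection{Network Structure}
For an instance $(A,\sigma)$ define
\begin{equation}\label{eq:wS}
\bw=A^T(AA^T+\sigma^2I)^{\dagger}\by,\qquad S=A^T(AA^T+\sigma^2I)^{\dagger}A,
\end{equation}
where $\dagger$ is the pseudoinverse. Thus $\bw$ is the Tikhonov solution of \cite{DRCG} at unit scale, and $S\bv$ is the Tikhonov solution for the data $A\bv$. The matrix $S$ is symmetric with $0\preceq S\preceq I$, and $\bw-S\bc$ is Gaussian with covariance $S-S^2$. A \emph{probe} is a vector in $\R^n$ of independent fair signs, independent of the data and of all other probes.

\begin{deff}
A \textbf{Tikhonov network} is a finite list of channels in $\R^n$. Each channel is $\bw$, or a probe, or is computed from earlier channels by one of the following:
\begin{enumerate}
\item a Tikhonov layer $\bv\mapsto S\bv$;
\item a mixing layer $(\bv^1,\ldots,\bv^k)\mapsto\sum_{a}(I_N\otimes W_a)\bv^a+\bm1_N\otimes\beta$, with weights $W_a\in\R^{b\times b}$ and $\beta\in\R^b$;
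\item an activation layer $\bv\mapsto\tanh(\bv)$, applied entrywise.
\end{enumerate}
The output $\bff$ is the last channel.
\end{deff}

For $b=1$ a mixing layer is a $1\times1$ convolution. The description of a network does not involve $n$, $A$ or $\sigma$, so the same network runs on every instance. By induction on the channels, there is a constant $L$, independent of the instance, such that $\bff$ is $L$-Lipschitz in $\bw$ and $\norm{\bff}\leq L(\norm{\bw}+\sqrt n)$. We write $\bff(\bw')$ for the output when $\bw$ is replaced by $\bw'$ and the probes are kept.

\subsection{Bayes Optimality}
For $\phi:\R^b\to\R^b$, let $\phi(\bc)=(\phi(c_1),\ldots,\phi(c_N))$.

\begin{theorem}\label{thm:main}
Let the prior satisfy $(\cA1)$ and $(\cA2)$, let $\E\norm{\phi(X)}^2<\infty$, and let $\epsilon>0$. There is a Tikhonov network $\bff$, depending only on the prior, $\phi$ and $\epsilon$, such that
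\begin{equation}\label{eq:main}
\E\norm{\bff-\E[\phi(\bc)\mid\by]}^2\leq\epsilon n
\end{equation}
for every $N$ and $m$, every $A\in\R^{m\times n}$ and every $\sigma\geq0$. For $\phi=\id$ this reads $\E\norm{\bff-\bc}^2\leq\mmse(\bc\mid\by)+\epsilon n$.
\end{theorem}

Indicator functions $\phi$ give posterior marginal probabilities, so the theorem also provides pointwise uncertainty estimates. For undersampled problems the guarantee is multiplicative.

\begin{corollary}\label{cor:mult}
Let $(\cA1)$ and $(\cA2)$ hold and let $\epsilon,\delta>0$. One Tikhonov network satisfies $\E\norm{\bff-\bc}^2\leq(1+\epsilon)\mmse(\bc\mid\by)$ on all instances with $m\leq(1-\delta)n$.
\end{corollary}

The proofs are in Appendices~\ref{app:two}--\ref{app:cor}. We outline the idea, supposing that $X$ has a smooth density $p$ with score $\rho=\nabla\log p$. Let $e_{\id}$ and $e_\rho$ be the parts of $\E[\bc\mid\by]$ and $\E[\rho(\bc)\mid\by]$ that no network can compute. Networks are closed under $S$, and this forces $\langle e_{\id},e_\rho\rangle\geq0$. Using probes, a network can also find out how its own output at group $j$ would change if $c_j$ were shifted. What networks know about $c_j$ therefore amounts to an additive noise channel, and for such channels self-decomposability forces $\langle e_{\id},e_\rho\rangle<0$ unless nothing is missing. Hence nothing is missing.

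Viewing one coefficient through an effective noise channel is the cavity method of statistical physics \cite{MPV,OW}, although here the effective noise need not be Gaussian. Random probing of a nonlinear map is used in \cite{RBU}. Passing to a limit as seen from a random coordinate follows the theory of sparse graph and operator limits \cite{BS,BSz}.

\subsection{General Compound Gaussian Priors}
Theorem~\ref{thm:main} does not extend to the whole CG class.

\begin{proposition}\label{prop:fail}
Let $b=1$, and let $z=1$ with probability $1/8$ and $z=0$ otherwise. For every Tikhonov network $\bff$ there are instances with $n\to\infty$ on which $\mmse(\bc\mid\by)=o(n)$ and $\E\norm{\bff-\bc}^2\geq n/17$.
\end{proposition}

When the Bayes error may be computationally out of reach, a standard benchmark is the low-degree error \cite{SW}. Let $\mmse_{D}(A,\sigma)$ be the minimum of $\E\norm{Q(\by)-\bc}^2$ over polynomial maps $Q$ of degree at most $D$. The coefficients of $Q$ may depend on the instance in any way.

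\begin{theorem}\label{thm:poly}
Let $b=1$, let $\E z^2=1$, and let all moments of $z$ be finite. For every $D\geq1$ and $\epsilon>0$ there is a Tikhonov network $\bff$ such that $\E\norm{\bff-\bc}^2\leq\mmse_D(A,\sigma)+\epsilon n$ on every instance.
\end{theorem}

Both results are proved in Appendix~\ref{app:poly}. Theorem~\ref{thm:poly} is a counterpart, for arbitrary matrices, of the equivalence between AMP and constant-degree polynomials in \cite{MW}. There, randomness of the matrix makes tree-shaped polynomials sufficient. Here we keep the terms with cycles, and use probes to turn them into trees.

\section{Cost and Training}

\subsection{Computational Complexity}
\begin{corollary}\label{cor:cost}
Under $(\cA1)$ and $(\cA2)$, the error $\mmse(\bc\mid\by)+\epsilon n$ is attained with $\mathcal O(1)$ Tikhonov solves and $\mathcal O(n)$ further scalar operations. If $\sigma>0$ and $\norm A\leq\kappa\sigma$, the solves can be replaced by $\mathcal O(1)$ multiplications by $A$ and $A^T$. The constants depend only on the prior, $\epsilon$ and, in the second case, $\kappa$.
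\end{corollary}
For circular deconvolution or subsampled Fourier measurements, with an orthonormal wavelet dictionary, the total cost is thus $\mathcal O(n\log n)$ at every noise level.

\subsection{Training on One Signal}
Let $\fN_B$ be the set of networks with at most $B$ channels and all weights in $[-B,B]$. For a law $q$ on $\R^b$, let $\mathcal L_q(\bff)=(n^{-1}\E\norm{\bff-\bc}^2)^{1/2}$, where the groups of $\bc$ are i.i.d.\ with law $q$. Let $p$ be the true law, and let $\widehat p$ be the empirical law of the groups of one clean training signal. The loss $\mathcal L_{\widehat p}$ can be simulated by resampling these groups and applying \eqref{eq:model}.

\begin{corollary}\label{cor:train}
Let $(\cA1)$ and $(\cA2)$ hold and let $\epsilon,\delta>0$. There are $B$ and $N_0$, depending only on the prior, $\epsilon$ and $\delta$, such that the following holds with probability at least $1-\delta$ over a training signal with at least $N_0$ groups. On every instance, every $\bff$ that minimizes $\mathcal L_{\widehat p}$ over $\fN_B$ to within $\epsilon$ satisfies
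\[
\mathcal L_p(\bff)\leq\left(\mmse(\bc\mid\by)/n\right)^{1/2}+3\epsilon.
\]
\end{corollary}

Corollaries~\ref{cor:cost} and~\ref{cor:train} are proved in Appendix~\ref{app:cor}. Within our model, they explain why little training is needed. The Tikhonov layers carry everything that depends on the sensing matrix, and the weights need only encode a law on $\R^b$.

\section{Conclusion and Future Work}
For finite-variance self-decomposable CG priors with i.i.d.\ groups, Bayes estimation to a fixed accuracy per coefficient costs a constant multiple of Tikhonov regularization, and one network serves all sensing matrices. This paper is theoretical, and the networks produced by the proof may be very large. The main open problem is to bound their size, ideally by a polynomial in $1/\epsilon$. We also do not show that gradient descent finds the weights. Priors of infinite variance, multiplicative cascades of unbounded depth, and Gaussian variables correlated across groups remain to be treated.

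\section{Appendix}
We use four standard facts.
\begin{itemize}
\item[(F1)] (Wiener's theorem \cite{Rudin}.) If the Fourier transform of $p\in L^1(\R^b)$ has no zeros, then the translates of $p$ span a dense subspace of $L^1$, and $L^1*p$ is dense in $L^1$. This applies to any CG density, whose Fourier transform is positive.
\item[(F2)] (\cite{Hornik}.) Linear combinations of the functions $\tanh(a^Tx+\beta)$ are dense in $L^2$ of any probability measure on $\R^k$, and in the continuous functions on any compact set.
\item[(F3)] (Pinsker's inequality.) For bounded $g$,
\[
\E\norm{\E[g(Y)\mid\cF,Z]-\E[g(Y)\mid\cF]}\leq\norm g_\infty\sqrt{2I(Y;Z\mid\cF)}.
\]
\item[(F4)] (\cite[Prop.~2]{PW}.) If $q$ is the density of $Y+\tau G$, with $G$ an independent standard Gaussian, then $\norm{\nabla\log q(x)}\leq(3\norm x+4\E\norm Y)/\tau^2$.
\end{itemize}
In Appendices~\ref{app:two} and~\ref{app:limit} the prior is assumed to be \emph{smoothed}. This means that
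\begin{equation}\label{eq:smooth}
X=X'+\tau G,
\end{equation}
where $X'$ is CG and satisfies $(\cA1)$ and $(\cA2)$, $G\sim\mathcal N(0,I_b)$ is independent of $X'$, and $\tau>0$. The density $p$ of $X$ is then smooth and positive, the functions $p$, $\nabla p$ and $xp(x)$ are bounded, and the score $\rho=\nabla\log p$ lies in $L^2(p)$. Appendix~\ref{app:main} removes this assumption.

\subsection{Two Opposite Inequalities}\label{app:two}
The first inequality comes from the forward model.

\begin{lemma}\label{lem:linear}
Let $\sigma>0$, and for any $\bff,\bm g\in\R^n$ put
\[
\bm\alpha=\E[\bc\mid\by]-\bff,\qquad \bm\beta=\E[\rho(\bc)\mid\by]-\bm g,\qquad \bm d=(I-S)\bm g-S\bff+\bw.
\]
Then $\bm d=S\bm\alpha-(I-S)\bm\beta$ and $\bm\alpha^T\bm\beta\geq-\norm{\bm d}\norm{\bm\alpha+\bm\beta}-\norm{\bm d}^2$.
\end{lemma}
\begin{proof}
The gradient of the posterior density integrates to zero, so $\sigma^2\E[\rho(\bc)\mid\by]=A^TA\,\E[\bc\mid\by]-A^T\by$. Multiplying by $(A^TA+\sigma^2I)^{-1}$ gives $(I-S)\E[\rho(\bc)\mid\by]=S\,\E[\bc\mid\by]-\bw$, which is the first claim. With $\bv=\bm\alpha+\bm\beta$, it follows that $\bm\alpha=(I-S)\bv+\bm d$ and $\bm\beta=S\bv-\bm d$. Hence
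\[
\bm\alpha^T\bm\beta=\bv^T(S-S^2)\bv+\bm d^T(2S-I)\bv-\norm{\bm d}^2.
\]
Now use $S-S^2\succeq0$ and $\norm{2S-I}\leq1$.
\end{proof}

The second inequality comes from the prior. It compares two observers of $X+\eta$, one of whom knows more about the noise $\eta$.

\begin{lemma}\label{lem:prior}
Let $\Xi$ be a random element of a Polish space and $\pi$ a random probability measure on $\R^b$. Suppose that, given $(\Xi,\pi)$, the pair $(X,\eta)$ has law $p\otimes\pi$, and that $\E\norm\eta^2<\infty$. Put $T=X+\eta$ and
\[
e_g=\E[g(X)\mid T,\Xi,\pi]-\E[g(X)\mid T,\Xi],\qquad \Gamma=-\E[e_{\id}^Te_\rho].
\]
Then $\Gamma\geq\tau^2\E\norm{e_\rho}^2$. Moreover, for bounded $\phi$ and $\delta>0$ there is a $C$, depending only on the prior, $\phi$ and $\delta$, such that
\begin{equation}\label{eq:prior}
\E\norm{e_\phi}\leq\delta+C\,\Gamma^{1/4}.
\end{equation}
\end{lemma}
\begin{proof}
The conditional densities of $T$ given $(\Xi,\pi)$ and given $\Xi$ are $q=p*\pi$ and $\bar q=p*\bar\pi$, where $\bar\pi=\E[\pi\mid\Xi]$. By Bayes' rule,
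\begin{equation}\label{eq:bayes}
\E[g(X)\mid T,\Xi,\pi]=H_g(\pi,T),\qquad H_g(\pi,x):=\frac{((gp)*\pi)(x)}{(p*\pi)(x)},
\end{equation}
and likewise $\E[g(X)\mid T,\Xi]=H_g(\bar\pi,T)$. Thus $e_\rho=\nabla\Delta(T)$ for $\Delta=\log(q/\bar q)$. By (F4), $\norm{\nabla\Delta(x)}\leq6\tau^{-2}\norm x+M$ with $M$ a square-integrable function of $(\Xi,\pi)$. This makes all increments of $\Delta$ below integrable.

For $r\in\R^b$ put $\ell_r=q(T+r)/q(T)$ and $\bar\ell_r=\bar q(T+r)/\bar q(T)$. These are the two conditional expectations of $p(X+r)/p(X)$. Hence $\E[\ell_r/\bar\ell_r]=1$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E[\Delta(T+r)-\Delta(T)]=\E\log(\ell_r/\bar\ell_r)\leq0.
\end{equation}
Realize \eqref{eq:smooth} with $(X',G)$ independent of $(\Xi,\pi,\eta)$. For $s>0$, \eqref{eq:SD} shows that $(1+s)X'$ has the law of $X'+R$ for some independent, square-integrable $R$. So $(\Xi,\pi,T+sX')$ has the law of $(\Xi,\pi,T+R)$, and averaging \eqref{eq:jensen} over $r=R$ yields
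\[
\E[\Delta(T+sX')-\Delta(T)]\leq0.
\]
Divide by $s$ and let $s\downarrow0$. By dominated convergence, $\E[X'^Te_\rho]\leq0$.

Next, $e_\rho$ is a function of $(T,\Xi,\pi)$ with zero mean given $(T,\Xi)$, and Tweedie's formula gives $\E[\tau G\mid T,\Xi,\pi]=-\tau^2\nabla\log q(T)$. Therefore
\[
-\Gamma=\E[X^Te_\rho]=\E[X'^Te_\rho]-\tau^2\E[\nabla\log q(T)^Te_\rho]\leq-\tau^2\E\norm{e_\rho}^2,
\]
which is the first claim.

For the second, $\E\bar\ell_r^{\,2}\leq\E\ell_r^2\leq e^{\norm r^2/\tau^2}$, since both ratios are conditional expectations of the likelihood ratio for a shift of $\tau G$. For $s\in[0,1]$ a change of variables gives $\E\norm{\nabla\Delta(T+sr)}=\E[\ell_{-sr}\norm{e_\rho}]$. Integrating over $s$ and applying the Cauchy--Schwarz inequality and the first claim,
\[
\E|\log(\ell_r/\bar\ell_r)|\leq\tau^{-1}\norm r\,e^{\norm r^2/(2\tau^2)}\,\Gamma^{1/2}.
\]
As $|a-a'|\leq(a+a')|\log(a/a')|^{1/2}$ for $a,a'>0$, it follows that $\E|\ell_r-\bar\ell_r|\leq C_r\Gamma^{1/4}$, with $C_r$ depending only on $r$ and $\tau$. By (F1), choose finitely many $a_k,r_k\in\R^b$ such that $\sum_ka_kp(\cdot+r_k)$ is within $\delta/2$ of $\phi p$ in $L^1$. Then $\E\norm{e_\phi}\leq\delta+\sum_k\norm{a_k}\,\E|\ell_{r_k}-\bar\ell_{r_k}|$, which proves \eqref{eq:prior}.
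\end{proof}

\subsection{Probing Bounds}
Shifting $c_j$ by $r\in\R^b$ shifts $\bw$ by $SE_jr$. For a network $\bff$, define $\bff^{[r]}\in\R^n$ by
\[
f^{[r]}_j(\bw)=f_j(\bw+SE_jr),\qquad j=1,\ldots,N.
\]
Computing this vector directly takes $N$ runs of the network. We show that a bounded number of runs approximates it.

Let $K=2^k\geq2$. Take $k$ probes not used by $\bff$, and use their first entries in each group to assign that group one of $K$ colors. Let $\bm\chi^a\in\{0,1\}^n$ indicate the groups of color $a$, and put
\[
\bm g^a=\bff\big(\bw+S(I_N\otimes\mathrm{Diag}(r))\bm\chi^a\big).
\]
By (F2) on the finite set $\{\pm1\}^k$, each $\bm\chi^a$ is exactly the output of a network. Hence so is each $\bm g^a$.

\begin{lemma}\label{lem:probe}
There is a $C$, depending only on $\bff$ and $r$, such that $\E\norm{\sum_{a=1}^K\bm\chi^a\odot\bm g^a-\bff^{[r]}}^2\leq CN/K$ on every instance.
\end{lemma}
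\begin{proof}
Fix the probes of $\bff$. For a channel $\bv$, let $D(\bw)$ be the $n\times N$ matrix whose $j$th column is $\bv(\bw+SE_jr)-\bv(\bw)$. We claim that for all $\bw,\bw'$
\begin{equation}\label{eq:D}
\norm{D(\bw)}\leq C,\qquad \norm{D(\bw)-D(\bw')}_F\leq C\norm{\bw-\bw'},
\end{equation}
with $C$ depending only on the channel and $r$. For the input channel $D=S(I_N\otimes r)$, and for a probe $D=0$. Tikhonov and mixing layers preserve \eqref{eq:D}.

Consider an activation layer, and write $x_i$ for the scalar entries of $\bv(\bw)$. The new matrix has entries $\theta(x_i,D_{ij})$, where $\theta(x,d)=\tanh(x+d)-\tanh x$. First, $\theta(x_i,D_{ij})=\tanh'(x_i)D_{ij}+Q_{ij}$ with $|Q_{ij}|\leq D_{ij}^2$. Every row and column of $D$ has norm at most $\norm D$. So the absolute row and column sums of $Q$ are at most $\norm D^2$, and the Schur test gives $\norm Q\leq\norm D^2$. This proves the first bound. Second, $|\theta(x,d)-\theta(x',d')|\leq|d-d'|+|d|\,|x-x'|$. The new matrix therefore changes in Frobenius norm by at most
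\[
\norm{D(\bw)-D(\bw')}_F+\norm{D(\bw)}\,\norm{\bv(\bw)-\bv(\bw')},
\]
which proves the second.

The entries of $\bff^{[r]}-\bff$ are distinct entries of the matrix $D$ of the output channel. By \eqref{eq:D}, $\bff^{[r]}$ is $L'$-Lipschitz in $\bw$, with $L'$ independent of the instance.

For $\mathcal J\subseteq\{1,\ldots,N\}$ put $\bw_{\mathcal J}=\bw+S\sum_{j\in\mathcal J}E_jr$. Now let $\mathcal J$ be the set of groups of color $1$. If $j\in\mathcal J$, then $g^1_j=f_j^{[r]}(\bw_{\mathcal J\setminus\{j\}})$. The law of $\mathcal J\setminus\{j\}$ given $j\in\mathcal J$ is the law of $\mathcal J$ given $j\notin\mathcal J$, and the latter event has probability at least $1/2$. By symmetry among the colors, the quantity to be bounded equals
\[
\sum_j\E\big[\norm{f_j^{[r]}(\bw_{\mathcal J})-f_j^{[r]}(\bw)}^2\,\big|\,j\notin\mathcal J\big]\leq2L'^2\,\E\norm{\bw_{\mathcal J}-\bw}^2\leq2L'^2\norm r^2N/K.\qedhere
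\]
\end{proof}

\subsection{Smoothed Priors}\label{app:limit}
We now combine Lemmas~\ref{lem:linear}, \ref{lem:prior} and~\ref{lem:probe}.

\begin{lemma}\label{lem:smoothed}
For a smoothed prior, a bounded continuous $\phi$ and $\epsilon>0$, one network satisfies \eqref{eq:main} on all instances with $\sigma>0$.
\end{lemma}
\begin{proof}
Call $N^{-1}\E\norm{\bff-\E[\phi(\bc)\mid\by]}^2$ the \emph{excess} of $\bff$. Suppose that the lemma fails, so that every network has excess greater than $\epsilon$ on some instance with $\sigma>0$.

\emph{Step 1: hard mixtures of instances.} Let $\fN=\{\bff^1,\bff^2,\ldots\}$ be a countable family of networks that contains $\bw$ and an infinite sequence of probes. Take it to be closed under Tikhonov layers, activation layers and mixing layers with rational weights, and under the construction of $\bm\chi^a$ and $\bm g^a$ for rational $r$ and every $K=2^k$.

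Convex combinations of $\bff^1,\ldots,\bff^k$ are networks, and on each instance their excess is a continuous convex function of the coefficients. By compactness of the simplex, there are finitely many instances such that every combination has excess greater than $\epsilon$ on one of them. The minimax theorem then gives a finitely supported distribution $\Lambda_k$ on instances under which each of $\bff^1,\ldots,\bff^k$ has average excess at least $\epsilon$.

\emph{Step 2: the view from a random group.} Draw an instance from $\Lambda_k$, then the data, the probes and a uniform index $J\in\{1,\ldots,N\}$. Let $\cF$ be generated by the instance, $J$, $\by$ and the probes. Record the following variables:
\begin{itemize}
\item $X=c_J$, and $U_g=\E[g(X)\mid\cF]$ for $g\in\{\id,\rho,\phi\}$;
\item the profiles $\psi=(\psi^{\bff})_{\bff\in\fN}$, where $\psi^{\bff}(r)=f_J(\bw+SE_Jr)$;
\item for each integer $t\geq1$, an independent $\eta_t\sim\mathcal N(0,tI_b)$, the sum $T_t=X+\eta_t$, and the conditional law $\pi_t$ of $\eta_t$ given $\mathcal H_t$. Here $\mathcal H_t$ is generated by the instance, $J$, the probes and $\by-AE_JT_t$.
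\end{itemize}
The observation $T_t$ is used only in the analysis, to put the problem in the form of Lemma~\ref{lem:prior}. It carries little information: $I(X;T_t\mid\cF')\leq\E\norm X^2/(2t)$ whenever $\eta_t$ is independent of $(X,\cF')$. By (F3) and truncation of $g$, there are numbers $\gamma_t\to0$, independent of $\cF'$, such that
\begin{equation}\label{eq:anchor}
\E\norm{\E[g(X)\mid\cF',T_t]-\E[g(X)\mid\cF']}^2\leq\gamma_t,\qquad g\in\{\id,\rho,\phi\}.
\end{equation}
The vector $\by-AE_JT_t$ does not involve $c_J$, so $X$ is independent of $(\mathcal H_t,\eta_t)$. Its Tikhonov solution is $\bw-SE_JT_t$, so the recentered profiles $\Xi_t=\psi(\cdot-T_t)$ are $\mathcal H_t$-measurable. Also, $(\mathcal H_t,T_t)$ and $(\cF,T_t)$ generate the same $\sigma$-algebra. With \eqref{eq:bayes} and \eqref{eq:anchor} we obtain:
\begin{itemize}
\item[(i)] given $(\Xi_t,\pi_t)$, the pair $(X,\eta_t)$ has law $p\otimes\pi_t$;
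\item[(ii)] $\E\norm{H_g(\pi_t,T_t)-U_g}^2\leq\gamma_t$;
\item[(iii)] $\eta_t$ is independent of $(X,\psi)$, and $\E[U_g\mid\psi]=\E[g(X)\mid\psi]$.
\end{itemize}

Each profile is Lipschitz with a fixed constant and has bounded second moment at $r=0$, and $\pi_t$ has mean measure $\mathcal N(0,tI_b)$. The recorded variables are thus tight in a countable product of Polish spaces, with locally uniform convergence for profiles and weak convergence for measures. Pass to a subsequence of $k$ along which they converge in law, and use the same letters for the limit.

The variables $\norm{U_g}^2$ are uniformly integrable in $k$, because $U_g$ is a conditional expectation of a variable with a fixed square-integrable law. Translation of profiles is continuous, and so is $H_g$, since $gp$ is bounded and continuous and $p>0$. Hence (i) and (iii), tested against bounded continuous functions, hold in the limit. Property (ii) holds in the limit by Fatou's lemma.

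In the limit, let $\cG$ be the $\sigma$-algebra generated by $\psi$, and define
\[
F^{\bff}=\psi^{\bff}(0),\qquad \bar e_g=U_g-\E[g(X)\mid\cG],\qquad \bar\Gamma=-\E[\bar e_{\id}^{\,T}\bar e_\rho].
\]
By (iii), $\bar e_g$ is orthogonal to $L^2(\cG)$.

\emph{Step 3: networks are dense in $L^2(\cG)$.} By Lemma~\ref{lem:probe} and Fatou's lemma, for rational $r$ the variable $\psi^{\bff}(r)$ is the $L^2$ limit of $\sum_aF^{\bm\chi^a}\odot F^{\bm g^a}$ as $K\to\infty$. So, up to null sets, $\cG$ is generated by the outputs $F^{\bff}$ alone. Call a network \emph{bounded} if its output entries are bounded by a constant. Functions of finitely many $F^{\bff}$ are dense in $L^2(\cG)$, and rational weights suffice in (F2). Hence the variables $F^{\bff}$, with $\bff\in\fN$ bounded, are dense in $L^2(\cG;\R^b)$.

\emph{Step 4: the prior gives $\bar\Gamma\geq0$.} Apply Lemma~\ref{lem:prior} to $(\Xi_t,\pi_t,\eta_t)$ in the limit. Since $(T_t,\Xi_t)$ and $(T_t,\psi)$ determine each other,
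\[
e_g=H_g(\pi_t,T_t)-\E[g(X)\mid\cG,T_t].
\]
By (ii), (iii) and \eqref{eq:anchor}, this converges to $\bar e_g$ in $L^2$ as $t\to\infty$. The constant in \eqref{eq:prior} does not depend on $t$. Hence, for every $\delta>0$,
\begin{equation}\label{eq:limitprior}
\bar\Gamma\geq0\qquad\text{and}\qquad\E\norm{\bar e_\phi}\leq\delta+C_\delta\bar\Gamma^{1/4}.
\end{equation}

\emph{Step 5: the forward model gives $\bar\Gamma\leq0$.} Let $0<\delta<1$. By Step 3, choose bounded $\bff,\bm g\in\fN$ such that $F^{\bff}$ and $F^{\bm g}$ are within $\delta$ in $L^2$ of $\E[X\mid\cG]$ and $\E[\rho(X)\mid\cG]$, respectively. On each instance form $\bm\alpha$, $\bm\beta$ and $\bm d$ as in Lemma~\ref{lem:linear}. Note that $S\bm d$ and $(I-S)\bm d$ belong to $\fN$. Write $\langle\bv,\bv'\rangle_k=\E[\bv^T\bv'/N]=\E[v_J^Tv'_J]$ under $\Lambda_k$, with associated norm $|\cdot|_k$. By Lemma~\ref{lem:linear} and the symmetry of $S$,
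\[
|\bm d|_k^2=\langle S\bm d,\bm\alpha\rangle_k-\langle(I-S)\bm d,\bm\beta\rangle_k.
\]
In each inner product, the first factor is bounded in $L^2$ and the second has uniformly integrable square, so both products converge. By orthogonality of $\bar e_{\id}$ to $L^2(\cG)$, the first tends to
\[
\E\big[(F^{S\bm d})^T(U_{\id}-F^{\bff})\big]=\E\big[(F^{S\bm d})^T(\E[X\mid\cG]-F^{\bff})\big].
\]
By Fatou's lemma and $\norm S\leq1$, this is at most $\delta\liminf_k|\bm d|_k$ in absolute value. The second product obeys the same bound. Therefore $|\bm d|_k$ converges, and its limit is at most $2\delta$.

The limit of $|\bm\alpha+\bm\beta|_k$ is bounded by a constant $C_0$ that depends only on the prior. The inequality in Lemma~\ref{lem:linear} now gives
\[
\E\big[(U_{\id}-F^{\bff})^T(U_\rho-F^{\bm g})\big]=\lim_k\langle\bm\alpha,\bm\beta\rangle_k\geq-2C_0\delta-4\delta^2.
\]
Letting $\delta\to0$ shows that $\bar\Gamma\leq0$.

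\emph{Step 6: conclusion.} By Step 5 and \eqref{eq:limitprior}, $\bar\Gamma=0$ and $\bar e_\phi=0$. Thus $U_\phi$ is $\cG$-measurable, and Step 3 gives a bounded $\bff\in\fN$ with $\E\norm{F^{\bff}-U_\phi}^2<\epsilon$. This number is the limit of the average excess of $\bff$ under $\Lambda_k$, which contradicts Step 1.
\end{proof}

\subsection{Theorem~\ref{thm:main} Details}\label{app:main}
We return to a prior satisfying only $(\cA1)$ and $(\cA2)$. The next lemma shows that smoothing it loses little, uniformly over instances. Its use of the chain rule is modeled on the pinning lemma of \cite{Montanari}.

\begin{lemma}\label{lem:floor}
Let $\phi$ be bounded and Lipschitz, let $\bm\xi\sim\mathcal N(\bm0,I_n)$ be independent of the data, and put $M(\tau)=\mmse(\phi(\bc)\mid\by+\tau A\bm\xi)$. For each $\epsilon>0$ there is a $\tau_0>0$ such that $M(\tau)\leq M(0)+\epsilon N$ for all $\tau\in(0,\tau_0]$ and all instances.
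\end{lemma}
\begin{proof}
We begin with two consequences of $(\cA2)$.

First, $\iota(\tau):=I(G;X+\tau G)=h(X+\tau G)-h(X)\to0$ as $\tau\to0$. To see this, take $\lambda^2=1/2$ in $(\cA2)$. For $s\geq1$ we get $\E e^{-sz_k^2}\leq\vartheta\,\E e^{-sz_k^2/2}$, where $\vartheta=\E e^{-(V_\lambda)_k}<1$ because $(V_\lambda)_k$ has positive mean. So $\Pr(z_k^2\leq1/s)\leq e\,\E e^{-sz_k^2}$ decays at least like a power of $s$. Hence $z_k>0$ almost surely, $\E\log z_k>-\infty$, and $h(X)\geq h(X\mid z)>-\infty$. The claim follows since entropy is upper semicontinuous under weak convergence with convergent second moments.

Second, we may assume that the law $\mu$ of $R_\lambda$ has an absolutely continuous part with everywhere positive density. Indeed, we may take $V_\lambda=\sum_{i=0}^{b-1}\lambda^{2i/b}V^{(i)}$, with $V^{(i)}$ independent copies of $V_{\lambda^{1/b}}$. With positive probability all entries of this sum are positive.

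Now use \eqref{eq:SD} to write $\bc=\lambda\bc^\circ+\bm r$ and $\bm\nu=\lambda\bm\nu^\circ+\sqrt{1-\lambda^2}\,\bm\nu'$, with independent terms and with $(\bc^\circ,\bm\nu^\circ)$ distributed as $(\bc,\bm\nu)$. Put
\[
\by'=\by+\lambda\tau A\bm\xi=\lambda\big[A(\bc^\circ+\tau\bm\xi)+\sigma\bm\nu^\circ\big]+A\bm r+\sigma\sqrt{1-\lambda^2}\,\bm\nu'.
\]
The pair $(\by',\bm r)$ is a function of the bracket and of independent randomness. So $\mmse(\phi(\bc^\circ)\mid\by',\bm r)\geq M(\tau)$ and $I(\bm\xi;\by',\bm r)\leq N\iota(\tau)$. Since $\E\norm{\bc-\bc^\circ}^2=2(1-\lambda)N\E\norm X^2$, we can fix $\lambda$ close to $1$, independently of the instance and of $\tau$, so that
\[
M(\tau)\leq\mmse(\phi(\bc)\mid\by',\bm r)+\epsilon N/2.
\]
Let $\cF_j$ be generated by $\by',r_1,\ldots,r_{j-1}$, and put $\Delta_j=\E[\phi(c_j)\mid\cF_j,\bm\xi]-\E[\phi(c_j)\mid\cF_j]$. As $(\by',\bm\xi)$ determines $\by$,
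\[
\mmse(\phi(\bc)\mid\by',\bm r)\leq\sum_j\mmse(\phi(c_j)\mid\cF_j)\leq M(0)+\sum_j\E\norm{\Delta_j}^2.
\]

It remains to bound the last sum. Let $p$ and $p_\lambda$ be the densities of $X$ and $\lambda X$. For bounded $g$ we have $p(x)\E[g(r_j)\mid c_j=x]=((g\mu)*p_\lambda)(x)$. The measures $g\mu$ include a dense subset of $L^1$. So, by (F1), for any $\delta>0$ there is a bounded $g$ with $\E\norm{\E[g(r_j)\mid c_j]-\phi(c_j)}\leq\delta$. Given $c_j$, the variable $r_j$ is independent of $(\cF_j,\bm\xi)$. Hence (F3) yields
\[
\E\norm{\Delta_j}\leq2\delta+\norm g_\infty\sqrt{2I(r_j;\bm\xi\mid\cF_j)}.
\]
By the chain rule, $\sum_jI(r_j;\bm\xi\mid\cF_j)=I(\bm r;\bm\xi\mid\by')\leq N\iota(\tau)$. Since $\norm{\Delta_j}\leq2\norm\phi_\infty$,
\[
\sum_j\E\norm{\Delta_j}^2\leq2\norm\phi_\infty N\big(2\delta+\norm g_\infty\sqrt{2\iota(\tau)}\big).
\]
Choosing first $\delta$ and then $\tau_0$ small makes this at most $\epsilon N/2$.
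\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bounded Lipschitz functions are dense in $L^2$ of the prior, so we may assume that $\phi$ is one. Probes are independent of the data, so the left side of \eqref{eq:main} equals $\E\norm{\bff-\phi(\bc)}^2-M(0)$.

Let $\sigma>0$. The signal $\bc+\tau\bm\xi$ has a smoothed prior. Its data are $\by+\tau A\bm\xi$, with Tikhonov solution $\bw+\tau S\bm\xi$. Take $\tau\leq\tau_0$ so small that $\E\norm{\phi(\bc+\tau\bm\xi)-\phi(\bc)}^2\leq\epsilon n$, and let $\bff$ be the network that Lemma~\ref{lem:smoothed} gives for this smoothed prior. Then $\bff(\bw+\tau S\bm\xi)$ is within $4\epsilon n$ in mean square of $\E[\phi(\bc)\mid\by+\tau A\bm\xi]$. By Lemma~\ref{lem:floor},
\[
\E\norm{\bff(\bw+\tau S\bm\xi)-\E[\phi(\bc)\mid\by]}^2\leq M(\tau)-M(0)+4\epsilon n\leq5\epsilon n.
\]
Replace $\bm\xi$ by $k^{-1/2}$ times a sum of $k$ new probes, which turns this estimator into a Tikhonov network. By the central limit theorem, the sum can be coupled to $\bm\xi$ entrywise with mean-square error tending to zero as $k\to\infty$. Since $\bff$ is Lipschitz, a fixed large $k$ gives the bound $6\epsilon n$ on all instances with $\sigma>0$.

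Finally, fix $A$ and let $\sigma\downarrow0$. Then $S$ converges to its noiseless value and $\bw$ does so in $L^2$, so the error of the network converges. The Bayes error converges too, as one sees by approximating $\E[\phi(\bc)\mid A\bc]$ by a bounded continuous function of $A\bc$. The bound therefore holds at $\sigma=0$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\subsection{Corollaries~\ref{cor:mult}, \ref{cor:cost} and~\ref{cor:train} Details}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:mult}]
The scales are almost surely positive, so there is a $z_0>0$ with $\Pr(z_k<z_0)\leq\delta/2$ for all $k$. Given the scales, let $\mathcal I$ be the set of entries whose scale is at least $z_0$. Write $\bc$ as $z_0$ times a standard Gaussian vector supported on $\mathcal I$, plus an independent remainder. Even if the scales, the remainder and $\bm\nu$ are revealed, at least $|\mathcal I|-m$ directions of that Gaussian vector are unobserved. Hence $\mmse(\bc\mid\by)\geq z_0^2\delta n/2$. Apply Theorem~\ref{thm:main} with accuracy $\epsilon z_0^2\delta/2$.
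\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The first claim is immediate from Theorem~\ref{thm:main}. For the second, put $P=A^TA/\sigma^2$. Then $0\preceq P\preceq\kappa^2I$, $S=I-(I+P)^{-1}$ and $\bw=(I+P)^{-1}A^T\by/\sigma^2$. Replace $(1+x)^{-1}$ by a polynomial that is within $\delta\leq1$ of it on $[0,\kappa^2]$. This changes $S$ by at most $\delta$ in operator norm, and $\bw$ by at most $\delta(1+\kappa^2)\norm\bw$. By induction on the channels, the output changes by at most $C\delta(\norm\bw+\sqrt n)$, with $C$ depending only on the network and $\kappa$. Use a network of accuracy $\epsilon/4$ and take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
By Theorem~\ref{thm:main}, some $\fN_B$ contains a network with $\mathcal L_p\leq(\mmse(\bc\mid\by)/n)^{1/2}+\epsilon$ on every instance. All networks in $\fN_B$ share a Lipschitz constant $L_B$. Couple signals drawn from $p$ and from $\widehat p$ optimally, group by group, and use the same noise and probes. Since $\norm S\leq1$,
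\[
|\mathcal L_p(\bff)-\mathcal L_{\widehat p}(\bff)|\leq(L_B+1)\,\mathcal W_2(p,\widehat p)
\]
for all $\bff\in\fN_B$ and all instances, where $\mathcal W_2$ is the quadratic Wasserstein distance. By $(\cA1)$ and the law of large numbers, $\mathcal W_2(p,\widehat p)\to0$ almost surely as the number of training groups grows. Choose $N_0$ so that from then on the right side is at most $\epsilon/2$ with probability at least $1-\delta$.
\end{proof}

\subsection{Proposition~\ref{prop:fail} and Theorem~\ref{thm:poly} Details}\label{app:poly}
\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $n=2m$ and $\sigma=0$. For $A_0=[I_m\;\;0]$, every estimator has error at least $n/16$. The error of $\bff$ is continuous in $A$ near $A_0$. So it exceeds $n/17$ for some $A$ in which every $m$ columns are linearly independent. Such an $A$ is injective on vectors with at most $n/4$ nonzero entries, and $\bc$ is such a vector with probability $1-o(1)$. If $\bc'$ is a sample from the posterior, then $\bc'$ has the law of $\bc$ and $A\bc'=A\bc$, so $\Pr(\bc'\neq\bc)=o(1)$. By the Cauchy--Schwarz inequality, $\mmse(\bc\mid\by)=\frac12\E\norm{\bc-\bc'}^2=o(n)$.
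\end{proof}

The proof of Theorem~\ref{thm:poly} uses two further known results.
\begin{itemize}
\item[(F5)] (Diagram formula \cite{GS}.) Define the Wick powers ${:}Y^{\otimes k}{:}$ of a random vector by the formal series $\sum_k\langle\theta^{\otimes k},{:}Y^{\otimes k}{:}\rangle/k!=e^{\theta^TY}/\E e^{\theta^TY}$. Then $\E[{:}Y^{\otimes k}{:}\otimes{:}Y^{\otimes l}{:}]$ is the sum, over partitions of the $k+l$ indices in which every block meets both factors, of the product of the cumulants of the blocks.
\item[(F6)] (\cite[Thm.~6]{MS}.) Attach an $n\times n$ matrix of norm at most $1$ to each edge of a connected multigraph without bridges, loops being allowed. Sum, over all labelings of the vertices by $\{1,\ldots,n\}$, the product of the corresponding matrix entries. The result has absolute value at most $n$.
\end{itemize}
A connected multigraph in which all degrees are even has no bridge.

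\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Step 1: the normal equations are well conditioned.} Whiten $\by$, discarding any directions of zero variance. This gives $Y=H\bm x$, where $\bm x=(\bc,\bm\nu)$ has independent entries and $HH^T=I$. The first $n$ columns $a_i$ of $H$ satisfy $a_i^Ta_j=S_{ij}$ and $a_i^TY=w_i$. The cumulant tensor of $Y$ is $I$ at order $2$ and $\kappa_k\sum_ia_i^{\otimes k}$ at order $k\geq3$. Here $\kappa_k$ is the $k$th cumulant of $X$, which vanishes for odd $k$.

Every centered polynomial in $Y$ of degree at most $D$ has the form $Q_\Theta=\sum_{k=1}^D\langle\Theta_k,{:}Y^{\otimes k}{:}\rangle$ with symmetric tensors $\Theta_k$. Define the symmetric operator $\mathsf G$ by $\E Q_\Theta^2=\langle\Theta,\mathsf G\Theta\rangle$. We claim that $\gamma I\preceq\mathsf G\preceq\gamma^{-1}I$, with $\gamma\in(0,1)$ depending only on the prior and $D$.

Indeed, $Q_\Theta=\sum_k\langle(H^T)^{\otimes k}\Theta_k,{:}\bm x^{\otimes k}{:}\rangle$, and $(H^T)^{\otimes k}$ is an isometry. By independence, each entry of ${:}\bm x^{\otimes k}{:}$ is a product of centered univariate Wick powers of at most $D$ distinct entries of $\bm x$, and each such product occurs between $1$ and $D!$ times. Products involving different sets of entries are orthogonal. For a fixed set, their Gram matrix is one of finitely many matrices determined by the prior and $D$. These are positive definite because each entry of $\bm x$ has infinite support. This proves the claim.

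The best polynomial for $c_i$ has $\Theta=\mathsf G^{-1}\beta_i$, where $\beta_i=(\kappa_{k+1}a_i^{\otimes k})_{k\leq D}$ by (F5). Its $L^2$ norm is at most $1$. Hence the polynomial $Q_i$ with
\begin{equation}\label{eq:neumann}
\Theta=\gamma\sum_{l<L}(I-\gamma\mathsf G)^l\beta_i
\end{equation}
is within $(1-\gamma^2)^L$ of it in $L^2$. It suffices to approximate $(Q_i)_{i\leq n}$ by a network, for fixed $L$, in mean square per coefficient and uniformly over instances.

\emph{Step 2: expansion in graphs.} Consider a connected rooted multigraph with $e(v)\geq0$ dangling legs at each vertex $v$. Call it \emph{even} if the degree plus the number of legs is even at each vertex other than the root. Define its value $\bm Z\in\R^n$ by
\[
Z_i=\sum_{j:\,j(\mathrm{root})=i}\ \prod_{\text{edges }vv'}S_{j(v)j(v')}\prod_vw_{j(v)}^{e(v)},
\]
the sum being over labelings $j$ of the vertices by $\{1,\ldots,n\}$. Define its tensor in the same way, with the vector $a_{j(v)}$ in place of $w_{j(v)}$ on each leg, and then symmetrized.

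Each nonzero component of $\beta_i$ is a multiple of the tensor of a single vertex. By (F5), applying $\mathsf G$ to the tensor of an even graph gives a linear combination of such tensors. A block of size two leaves a leg unchanged. A larger block creates a new vertex of even valence, joined to the old graph by at least one edge.

By its generating series, ${:}Y^{\otimes k}{:}$ is a signed sum of products of copies of $Y$ and of cumulants. Pairing it with a graph tensor turns some legs into factors $w_{j(v)}$, joins some pairs of legs into edges, and attaches the remaining legs to new vertices of even degree. So by \eqref{eq:neumann}, $(Q_i)_{i\leq n}$ is a finite linear combination of values of even graphs. The graphs and coefficients do not depend on the instance, and it suffices to approximate one value $\bm Z$.

\emph{Step 3: probes remove the cycles.} Fix a spanning tree of the graph. For each edge $vv'$ outside the tree take a new probe $\bm\zeta$, and replace $S_{j(v)j(v')}$ by $(S\bm\zeta)_{j(v)}\zeta_{j(v')}$. The resulting vector $\widetilde{\bm Z}$ has mean $\bm Z$ over the probes. It is computed from $\bw$ and the probes, from the leaves to the root, by Tikhonov layers and Hadamard products.

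Every vector $\bv$ in this computation satisfies
\begin{equation}\label{eq:moments}
\sum_i\E v_i^{2k}\leq C_kn\qquad\text{for all }k\geq1,
\end{equation}
uniformly over instances. To see this, note that $\bv$ is a sum over labelings of a rooted tree whose non-root vertices have even valence, counting the factors of $\bw$ and of the probes. Glue $2k$ copies of the tree at the root, and expand the expectation in cumulants. Odd cumulants vanish. A second cumulant of $\bw$ adds an edge carrying $S$. Every other nonzero cumulant adds, up to a constant, a vertex of even degree whose edges carry $S$ or $I$. Each of the finitely many resulting graphs is connected with all degrees even, so (F6) gives \eqref{eq:moments}. In particular, the average of $K$ copies of $\widetilde{\bm Z}$ with independent probes is within $C_1n/K$ of $\bm Z$ in mean square.

\emph{Step 4: Hadamard products.} We show by induction along the computation that each of its vectors can be approximated by networks, uniformly over instances. Only a product $\bv\odot\bv'$ needs an argument. By \eqref{eq:moments}, replacing each factor $x$ by $M\tanh(x/M)$ changes the product by an arbitrarily small amount per coefficient when $M$ is large. By (F2), multiplication on $[-M,M]^2$ is uniformly approximated by mixing and activation layers. Together these give a fixed Lipschitz map of $(\bv,\bv')$ that approximates the product. Applying it to sufficiently accurate network approximations of $\bv$ and $\bv'$ completes the induction, and the proof.
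\end{proof}

\end{document}
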